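# Model-Free Robust Reinforcement Learning below the Model-Based Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DR-RL) seeks the best worst-case return over a set of transition kernels. Several model-free methods for it use multi-level Monte Carlo (MLMC) with random batch sizes. Their guarantees are weaker than those of the model-based approach, which samples all state-action pairs equally. We ask whether random batch sizes can ever be better than equal ones, and show that they can, by a polynomial factor in the horizon $H=1/(1-\gamma)$.

We attach the MLMC levels to the states of the value table. If no transition probability exceeds $H^{-3}$, the resulting algorithm learns the optimal Chi-square robust $Q$-function from $\widetilde O(|\mathcal S||\mathcal A|H^2/\epsilon^2)$ samples, which is optimal. On the same class, at constant radius, every algorithm with equal sample sizes needs $\widetilde\Omega(|\mathcal S||\mathcal A|H^4/\epsilon^2)$. For total variation we also determine both rates on sufficiently diffuse kernels, and their horizon factors can be $H^{4/3}$ and $H^{8/3}$. For KL divergence, the factor $H^4$ persists under any allocation.

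## 1 Introduction

A policy trained in a simulator can perform poorly when the real dynamics differ. DR-RL (Iyengar, 2005; Nilim and El Ghaoui, 2005) guards against this by optimizing against the worst kernel near the nominal one.

Model-based methods draw $n$ samples from every state-action pair and solve the empirical robust problem. Model-free methods keep only value tables, and must cope with the bias of the empirical robust backup. The threshold-MLMC (T-MLMC) algorithm of Wang, Zou and Wang (2024) draws a geometric level $N$, uses a batch of about $2^{N+1}$ samples, and drops the levels above a threshold. Its stated complexity is proportional to $H^5$, whereas the model-based bounds are at most $H^4$. Random levels thus appear as a way to save memory at some cost in samples.

This paper asks the opposite question: *can random levels save samples, compared with the best possible use of equal sample sizes?*

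There is a reason to hope so. When a pair has many successors, unbiased errors in their values cancel, but biases do not. With $n$ samples per pair, the maximum over actions and the inner minimization create a bias of the same order $n^{-1/2}$ as the noise. However, debiasing each backup is not enough, because the noise left in the table becomes bias again in the next nonlinear backup. We therefore debias the *functions of the table* that the next backup reads.

### 1.1 Major Contributions

Let $\sigma$ be the uncertainty level and $H_\sigma=1/(1-\gamma+\gamma\sigma)$. For $\gamma\ge1/2$, $H_\sigma$ has order $\min\{H,1/\sigma\}$. Let $\mathcal D(B)$ be the class of MDPs whose nominal transition probabilities are all at most $1/B$. We call these kernels *diffuse* when $B$ is large. No mixing, action gap, smoothness or low-rank structure is assumed.

**We give a model-free algorithm that improves on the model-based rates for diffuse kernels.** It is minimax optimal up to logarithms when $B\ge H^3$ for Chi-square divergence, and when $B\ge H_\sigma^4$ for total variation (TV). At $\sigma=0$ and $B\ge H^3$, it also improves the non-robust rate from $H^3$ to $H^2$.

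**We prove that uneven sampling is necessary.** However diffuse the kernel, a cap of $n$ samples per pair forces $n$ to reach the known worst-case lower bound, up to logarithms. This applies to every way of processing the data.

**We show that the horizon gain is impossible for KL divergence.** A KL adversary can concentrate on a single successor, so errors cannot be averaged away.

| Result | TV | $\chi^2$, $\sigma\le1$ | KL, $\sigma=1$ |
|---|---|---|---|
| T-MLMC (Wang, Zou and Wang, 2024) | $H^5$ | $H^5$ | $H^5/p_\wedge^2$ |
| Model-free (Jiao and Li, 2026) | $H^3H_\sigma$ | – | – |
| Model-based (Shi et al., 2023; Wang et al., 2026) | $H^2H_\sigma$ | $H^3+\sqrt\sigma H^4$ | $H^4+H^3/p_\wedge$ |
| **Lower bound, equal sample sizes** | $H^2H_\sigma$ | $H^3+\sigma H^4$ | $H^4$ |
| **Algorithm 1** | $H_\sigma^2+\frac{H^2}{H_\sigma}+\frac{H^2H_\sigma^3}{B}$ | $H^2+\frac{H^5}{B}$ | – |
| **Lower bound, any algorithm** | $H_\sigma^2+\frac{H^2}{H_\sigma}+\frac{H^2H_\sigma}{B}$ | $H^2+\frac{H^3+\sigma H^4}{B}$ | $H^4$ |

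*Table 1: Sample complexity on $\mathcal D(B)$ in units of $|\mathcal S||\mathcal A|/\epsilon^2$, omitting logarithms. Bold rows are proved here. The smallest positive transition probability is $p_\wedge$.*

### 1.2 Related Works

**Model-based Methods for DR-RL.** Shi et al. (2023) obtain the minimax rate for TV and nearly matching bounds for Chi-square divergence. Wang et al. (2026) give the KL bound in Table 1. The non-robust rate $H^3$ is due to Azar et al. (2013). All these algorithms sample the pairs equally.

**Model-free Methods for DR-RL.** Liu et al. (2022) and S. Wang et al. (2023a) use MLMC for KL sets, and Wang, Zou and Wang (2024) add the threshold. S. Wang et al. (2023b) use variance reduction, and Jiao and Li (2026) use resampling. None of these bounds is below its model-based counterpart in Table 1.

**Averaging over States and Lower Bounds.** Our randomized telescoping sum is that of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Giles and Goda (2019) use MLMC for a single average of maxima, which is the one-step form of our problem. Rust (1997) solves dynamic programs on random subsets of states, using known transition densities. Instance-dependent bounds for non-robust MDPs (Khamaru et al., 2021) reflect cancellation across states, under gap or Lipschitz conditions. Our diffuseness parameter is a normalized pushforward coverability coefficient (Xie and Jiang, 2021; Amortila et al., 2024). The lower bounds adapt the planted-arm argument of Auer et al. (2002) and the moment matching of Lepski et al. (1999) and Cai and Low (2011).

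## 2 Preliminaries and Problem Formulations

### 2.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, known rewards $r(s,a)\in[0,1]$, and unknown nominal distributions $p_{s,a}\in\Delta(\mathcal S)$. A generative model returns independent draws from any requested $p_{s,a}$.

The learner is given $w:\mathcal S\to[0,1]$ such that
$$p_{s,a}(s')\le w(s')\quad\text{for all }s,a,s'.$$
Write $\bar w=|\mathcal S|^{-1}\sum_{s'}w(s')$. On $\mathcal D(B)$ one can take $w\equiv1/B$. Remark 4.5 removes the need to know $w$.

### 2.2 Distributionally Robust MDPs

Let $F(p,V)=\inf\{q^\top V:\rho(q,p)\le\sigma\}$, where $\rho$ is one of
$$\tfrac12\|q-p\|_1,\qquad \mathbb E_p(q/p-1)^2,\qquad \mathbb E_q\ln(q/p).$$
The last two require $q\ll p$. The optimal robust values solve
$$Q^*(s,a)=r(s,a)+\gamma F(p_{s,a},V^*),\qquad V^*(s)=\max_aQ^*(s,a).$$

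We use the criterion of Wang, Zou and Wang (2024). An algorithm is **$\epsilon$-accurate** on a class if $\mathbb E\|\widehat Q-Q^*\|_\infty^2\le\epsilon^2$ for every MDP in it. Its sample complexity is the largest expected number of draws. Throughout, $\epsilon\le1$. The symbols $\widetilde O,\widetilde\Omega$ hide logarithms of the problem parameters.

### 2.3 Strong Duality

**Lemma 2.1** (Iyengar, 2005; Duchi and Namkoong, 2021). *For TV with $0\le\sigma<1$,*
$$F(p,V)=\max_{\alpha\in\mathbb R}\{(1-\sigma)\alpha-\mathbb E_p(\alpha-V)_+\}+\sigma\min_sV(s).$$
*For Chi-square divergence with $\sigma>0$,*
$$F(p,V)=\max_{\alpha\in\mathbb R}\Big\{\alpha-\sqrt{(1+\sigma)\,\mathbb E_p(\alpha-V)_+^2}\Big\}.$$

We treat both cases at once by writing
$$\phi_\alpha(v)=(\alpha-v)_+^k,\qquad f(p,V)=\max_\alpha\big\{\lambda\alpha-\kappa\,(\mathbb E_p\phi_\alpha(V))^{1/k}\big\},$$
with the following constants.

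| | $k$ | $\lambda$ | $\kappa$ | $h=1/(1-\gamma\lambda)$ | $\bar\alpha$ |
|---|---|---|---|---|---|
| TV | $1$ | $1-\sigma$ | $1$ | $H_\sigma$ | $H_\sigma$ |
| $\chi^2$ | $2$ | $1$ | $\sqrt{1+\sigma}$ | $H$ | $H(1+\sigma^{-1/2})$ |

The objective is $\kappa$-Lipschitz in $\alpha$. For $V\in[0,h]^{\mathcal S}$, it increases below $0$ and does not increase above $\bar\alpha$, so the maximum is attained in $[0,\bar\alpha]$.

Define
$$\mathcal BV(s,a)=r(s,a)+\gamma f(p_{s,a},V),\qquad \mathcal TV(s)=\max_a\mathcal BV(s,a).$$
The function $f$ is monotone in $V$, with $f(p,0)=0$ and $f(p,V+t)=f(p,V)+\lambda t$. Hence $\mathcal T$ is a $(1-1/h)$-contraction of $[0,h]^{\mathcal S}$. Let $W$ be its fixed point and $Q^\circ=\mathcal BW$. Substitution into the robust Bellman equation gives
$$Q^*=Q^\circ\quad(\chi^2),\qquad\qquad Q^*=Q^\circ+\gamma\sigma H\min_sW(s)\quad(\text{TV}).\tag{1}$$
For TV we also have $1+\gamma\sigma H=H/h$.

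## 3 Model-free State-wise MLMC Algorithm

The algorithm imitates value iteration with a large batch $m$ at every pair, while drawing that batch at only a few random states. Its parameters are:

- $m=2^L$, the least power of two that is at least $2^{16}\kappa^2h^2H^2/\epsilon^2$;
- $n_{\rm out}=\lceil2^{16}\kappa^2(h^2+H^2/h)/\epsilon^2\rceil$ and $T=\lceil h\ln m\rceil$;
- $\Lambda=2^{11}\kappa^2L$ and the bonus $b(n)=8\kappa h/\sqrt n$;
- $I$, the set of multiples of $h/\sqrt m$ in $[0,\bar\alpha]$;
- $K$, the least odd integer that is at least $8\ln\big(2|I||\mathcal S||\mathcal A|(T+1)(L+1)H^2/\epsilon^2\big)$.

For each state $s$, let $n_0(s)$ be the least power of two that is at least $\min\{m,\Lambda(h+mw(s))\}$. Level $\ell$ has batch size $n_\ell(s)=2^\ell n_0(s)$. The threshold of $s$ is $L_s=\log_2(m/n_0(s))$.

A **ladder** assigns to each state a sequence of increasingly precise values
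$$h\ge U_0(s)\ge U_1(s)\ge\dots\ge U_{L_s}(s)\ge0.$$
Its **target** is $U(s)=U_{L_s}(s)$. It is **valid** if $U_\ell(s)-U_{\ell+1}(s)\le2b(n_\ell(s))$ for all $s$ and all $\ell<L_s$.

Each state also holds independent levels $N_1(s),\dots,N_K(s)$, with $\mathbb P(N_j(s)=\ell)=2^{-\ell-1}$ for $\ell\ge0$. Writing $N=N_j(s)$, set
$$Y_{j,\alpha}(s)=\phi_\alpha(U_0(s))+\mathbf 1\{N<L_s\}\,2^{N+1}\big[\phi_\alpha(U_{N+1}(s))-\phi_\alpha(U_N(s))\big].\tag{2}$$
This is a threshold-MLMC estimator of $\phi_\alpha(U(s))$. It reads no level above $N+1$.

To back up a pair $(s,a)$ with batch size $n$, draw $Kn$ fresh samples $s'_{j,i}\sim p_{s,a}$ and compute
$$\widehat M_{j,\alpha}=\frac1n\sum_{i=1}^nY_{j,\alpha}(s'_{j,i}),$$
$$\widehat{\mathcal B}_n(s,a)=r(s,a)+\gamma\max_{\alpha\in I}\Big\{\lambda\alpha-\kappa\big(\operatorname{median}_j\widehat M_{j,\alpha}\big)_+^{1/k}\Big\}.\tag{3}$$

**Algorithm 1 (State-wise MLMC).**

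1. Start with the zero ladder and draw its levels.
2. Repeat the following round $T$ times.
   - Draw new levels $N'_j(s)$ for all $j,s$.
   - For each $s$, put $U'_{-1}(s)=h$. For $\ell=0,\dots,\min\{L_s,1+\max_jN'_j(s)\}$, use the old ladder and old levels to compute
   $$U'_\ell(s)=\operatorname{clip}_{[0,\,U'_{\ell-1}(s)]}\Big(\max_a\widehat{\mathcal B}_{n_\ell(s)}(s,a)+b(n_\ell(s))\Big).$$
   - Replace the old ladder and levels by the new ones.
3. Compute $\widehat Q^\circ(s,a)=\widehat{\mathcal B}_{n_{\rm out}}(s,a)$ for every pair.
4. Output $\widehat Q^\circ$ for Chi-square divergence, or $\widehat Q^\circ+\gamma\sigma H\min_s\max_a\widehat Q^\circ(s,a)$ for TV. Clip the output to $[0,H]$.

Samples are discarded after each backup. Besides the output table, the algorithm stores $\widetilde O(|\mathcal S|)$ numbers.

## 4 Sample Complexity

We first bound the error of a single backup. Fix a ladder with target $U$ and a pair $(s,a)$, and let $M_\alpha=\mathbb E_{p_{s,a}}\phi_\alpha(U)$. Let $\nu$ be the least nonnegative number such that
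$$\operatorname{Var}_{p_{s,a}}\phi_\alpha(U)\le\nu M_\alpha^{k-1}\quad\text{for all }\alpha\in[0,\bar\alpha].$$
Zeroth powers are read as $1$.

**Theorem 4.1.** *Suppose the ladder is valid, and the levels and samples are drawn independently of it. Then $\nu\le4h^2$, and for all $\alpha\in I$,*
$$\mathbb E\widehat M_{j,\alpha}=M_\alpha,\qquad \operatorname{Var}\widehat M_{j,\alpha}\le\Big(\frac{\nu+h}{n}+\frac{h^2}{m}\Big)M_\alpha^{k-1}.$$
*With probability at least $1-|I|e^{-K/8}$,*
$$\big|\widehat{\mathcal B}_n(s,a)-\mathcal BU(s,a)\big|\le\gamma\kappa\Big(2\sqrt{\frac{\nu+h}{n}}+\frac{3h}{\sqrt m}\Big).\tag{4}$$
*For $n\le m$, the right side is at most $b(n)$.*

Thus (3) achieves the usual $h/\sqrt n$ accuracy, although most entries of $U$ may never have been computed.

The lower bounds hold under the following conditions, for a small absolute constant $c_0>0$.

**(L)** We have $\gamma\ge1/2$, $|\mathcal A|\ge2$ and $\epsilon\le c_0/\ln^2|\mathcal S|$. The number $B$ is an integer, and $|\mathcal S|$ is a multiple of $3B$ that exceeds an absolute constant.

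### 4.1 Total Variation Distance

**Theorem 4.2 (Sample Complexity with TV Distance).**

*(i) For $0\le\sigma<1$, Algorithm 1 is $\epsilon$-accurate with expected sample size*
$$\widetilde O\left(\frac{|\mathcal S||\mathcal A|}{\epsilon^2}\Big(H_\sigma^2+\frac{H^2}{H_\sigma}+\bar wH^2H_\sigma^3\Big)\right).$$

*(ii) Assume (L) and $\sigma\le1/4$. Every algorithm that is $\epsilon$-accurate on $\mathcal D(B)$ has sample complexity*
$$\Omega\left(\frac{|\mathcal S||\mathcal A|}{\epsilon^2}\Big(H_\sigma^2+\frac{H^2}{H_\sigma}+\frac{H^2H_\sigma}{B}\Big)\right).$$

*(iii) If such an algorithm draws at most $n$ samples from each pair, then*
$$n=\Omega\Big(\frac{H^2H_\sigma}{\epsilon^2\ln^2|\mathcal S|}\Big).$$

For $B\ge H_\sigma^4$, parts (i) and (ii) match. The optimal rate is then not monotone in the radius. It is $H^2$ both at $\sigma=0$ and at constant $\sigma$, but $H^{4/3}$ at $\sigma=H^{-2/3}$. At that radius, equal sample sizes require $H^{8/3}$.

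### 4.2 Chi-square Divergence

**Theorem 4.3 (Sample Complexity with $\chi^2$ Divergence).**

*(i) For $\sigma>0$, Algorithm 1 is $\epsilon$-accurate with expected sample size*
$$\widetilde O\left(\frac{(1+\sigma)^2|\mathcal S||\mathcal A|}{\epsilon^2}\big(H^2+\bar wH^5\big)\right).$$

*(ii) Assume (L) and $0<\sigma\le1$. Every algorithm that is $\epsilon$-accurate on $\mathcal D(B)$ has sample complexity*
$$\Omega\left(\frac{|\mathcal S||\mathcal A|}{\epsilon^2}\Big(H^2+\frac{H^3+\sigma H^4}{B}\Big)\right).$$

*(iii) If such an algorithm draws at most $n$ samples from each pair, then*
$$n=\Omega\Big(\frac{H^3+\sigma H^4}{\epsilon^2\ln|\mathcal S|}\Big).$$

At constant radius, and up to logarithms, Algorithm 1 beats every equal allocation once $B$ exceeds $H$. For $B\ge H^3$ it saves a factor $H^2$, and no algorithm can save more.

### 4.3 KL Divergence

**Theorem 4.4 (Lower Bound with KL Divergence).** *Assume (L) and $\sigma=1$. Every algorithm that is $\epsilon$-accurate on $\mathcal D(B)$ has sample complexity*
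$$\Omega\Big(\frac{|\mathcal S||\mathcal A|H^4}{\epsilon^2\ln^2|\mathcal S|\,\ln^2(32H)}\Big).$$

This holds even when every transition probability is at most $3/|\mathcal S|$.

**Remark 4.5 (Unknown $w$).** Let $w^*(s')=\max_{s,a}p_{s,a}(s')$. Draw $n_1=\lceil H^4\rceil$ pilot samples per pair, put $\iota=\ln(8|\mathcal S|^2|\mathcal A|H^4/\epsilon^2)$, and set
$$w(s')=\min\Big\{1,\ 2\max_{s,a}\widehat p_{s,a}(s')+2\iota/n_1\Big\}.$$
The binomial Chernoff and Bernstein bounds give $w^*\le w\le4w^*+6\iota/n_1$, except with probability $\epsilon^2/(4H^4)$. That event adds at most $\epsilon^2/4$ to the mean squared error, which our proofs leave room for, and at most $H^{-4}$ to $\mathbb E\bar w$. Both upper bounds therefore hold with $w^*$ and no prior knowledge, at an additional cost $|\mathcal S||\mathcal A|\lceil H^4\rceil$ that does not depend on $\epsilon$.

## 5 Proof Sketch

For the upper bounds, imagine that every level of every ladder is computed. The full ladder is independent of the new random levels, and the algorithm reads only the entries it has paid for. The target of this ladder follows value iteration with error $O(\kappa h/\sqrt m)$ per round.

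The estimator (2) has large variance at a single state. In a backup, that variance is weighted by roughly $p_{s,a}(s')^2\le p_{s,a}(s')w(s')$. Hence state $s'$ needs an average batch of only about $mw(s')$. The bonus keeps the coarse values above the target. This makes the variance proportional to $M_\alpha$ in the Chi-square case, so the square root in the dual does not amplify the error.

For the bounds on equal allocations, we draw the action gaps of many states from one of two priors. The priors share their first $O(\ln|\mathcal S|)$ moments but have different expected positive parts. A small batch at every state cannot distinguish them, yet the difference accumulates over the horizon.

## 6 Conclusion

On diffuse MDPs, random batch sizes give a polynomial saving over every equal allocation for TV and Chi-square uncertainty. State-wise MLMC attains the optimal rate once the kernel is diffuse enough. The KL model admits no corresponding gain in the horizon.

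The results concern estimation of $Q^*$, and we do not claim the same saving for finding an $\epsilon$-optimal policy. For intermediate $B$, our terms in $1/B$ differ by a factor $H$ for Chi-square sets of constant radius and $H_\sigma^2$ for TV. Closing these gaps remains open.

## A Notations and Lemmas

The lemmas of this section are proved in Appendix E.

### A.1 Upper bounds

For the analysis, complete each ladder by running step 2 up to level $L_s$ with extra independent samples. This changes no entry that the algorithm reads, since each level depends only on the previous round and on lower levels.

**Lemma A.1.** *Algorithm 1 has expected sample size*
$$\widetilde O\big(\kappa^4|\mathcal S||\mathcal A|(h^2+H^2/h+\bar wh^3H^2)/\epsilon^2\big).$$
*With probability at least $1-\epsilon^2/(2H^2)$, inequality (4) holds for all backups in step 3, and the final target $U$ and the table $\widehat Q^\circ$ satisfy*
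$$\|U-W\|_\infty\le\frac{17\epsilon h}{256H},\qquad\|\widehat Q^\circ-Q^\circ\|_\infty\le\frac{25\epsilon}{256}.$$

### A.2 Lower bounds

Split $\mathcal S$ into equal blocks $G,Z,X$, and write $\mu_E$ for the uniform distribution on a set $E$. States in $G$ have reward $1$ and transition row $\mu_G$. Other states have reward $0$ unless stated otherwise. For $E$ disjoint from $G$, put
$$p(x,E)=x\mu_G+(1-x)\mu_E.$$

Let $\omega(x)$ be the least mass on $G$ in the ball around $p(x,E)$. By data processing, this is a two-point problem, and the minimum is attained at $p(\omega(x),E)$. Suppose $V=v+D$ on $G$ and $V=v$ on $E$, with $D\ge0$. For TV, suppose also that $V\ge v$ everywhere. Then
$$F(p(x,E),V)=v+\omega(x)D.\tag{5}$$

For TV with $\sigma\le1/4$, we have $\omega(x)=x-\sigma$ on $J=[\sigma,3/4]$. For Chi-square divergence with $\sigma\le1$, we have $\omega(x)=x-\sqrt{\sigma x(1-x)}$ on $J=[\sigma/(1+\sigma),3/4]$. On both intervals $\sigma\le x/(1-x)$, and differentiation gives
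$$\tfrac12\le\omega'\le2,\qquad0\le\omega''\le4/x.\tag{6}$$

In these two cases, define $x_0$ by $\omega(x_0)=1/(4h)$. Under (L), $1/(4h)\le x_0\le2/3$, and $x_0\pm\eta\in J$ whenever $0\le\eta\le1/(16h)$. Also define
$$D(\theta)=\frac1{1/h+\gamma\theta},\qquad v(\theta)=\gamma H\theta D(\theta).$$
Suppose the best row of every zero-reward state has the form $p(x,E)$ with $\omega(x)=\theta$. Substituting (5) into the Bellman equation shows that $V^*=v(\theta)$ on those states and $V^*=v(\theta)+D(\theta)$ on $G$. For $0\le\theta\le1/(2h)$,
$$\tfrac23h\le D(\theta)\le h,\qquad v'(\theta)=\gamma HD(\theta)^2/h\ge\tfrac29Hh.\tag{7}$$

A **planted instance** splits $X$ into groups of equal size $g$. The states of a group $\Gamma$ share one planted action, with row $p(x,E_\Gamma)$. Their other actions have row $p(x-\eta,E_\Gamma)$. *Unplanting* $\Gamma$ gives the latter row to its planted action too.

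**Lemma A.2.** *Suppose that unplanting any one group changes $V^*$ at some state by more than $8\epsilon$. An algorithm that is $\epsilon$-accurate on all these planted and unplanted instances has sample complexity at least*
$$\frac{|\mathcal S||\mathcal A|\,x(1-x)}{30g\eta^2}.$$

The next two lemmas assume (L), and either TV with $\sigma\le1/4$ or Chi-square divergence with $\sigma\le1$.

**Lemma A.3.** *Every algorithm that is $\epsilon$-accurate on $\mathcal D(B)$ has sample complexity*
$$\Omega\big(|\mathcal S||\mathcal A|(h^2+x_0h^2H^2/B)/\epsilon^2\big).$$

**Lemma A.4.** *For TV, assume also $\sigma\le c_2/\ln|\mathcal S|$, where $c_2>0$ is a small absolute constant. If an algorithm is $\epsilon$-accurate on $\mathcal D(B)$ and draws at most $n$ samples per pair, then*
$$n=\Omega\big(x_0h^2H^2/(\epsilon^2\ln|\mathcal S|)\big).$$

## B Total Variation Uncertainty Set

*Proof of Theorem 4.2.* Here $h=H_\sigma$ and $\kappa=1$.

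**(i)** Lemma A.1 gives the sample size. Work on its event, with $n=n_{\rm out}$. Because of (1), we need a sharper estimate of $\min W$.

Let $u=\min_sU(s)$ and $\beta=\min_s\mathcal TU(s)$. Then $|\beta-u|\le2\|U-W\|_\infty\le1$. Fix a pair, and put $p=p_{s,a}$ and $d_{s,a}=(\mathcal BU(s,a)-\beta)_+$.

For $\alpha\le u$, the variance of $\phi_\alpha(U)$ is zero. For $u<\alpha\le h$, the variable $\min(U,\alpha)-u$ lies in $[0,h]$, so
$$\operatorname{Var}_p\phi_\alpha(U)\le h\,\mathbb E_p[\min(U,\alpha)-u]\le h\,[f(p,U)+\sigma\alpha-u].$$
Using $r\ge0$ and $(1-\gamma+\gamma\sigma)h=1$,
$$\gamma[f(p,U)+\sigma\alpha-u]\le\mathcal BU(s,a)-u+(1-\gamma)u+\gamma\sigma h\le d_{s,a}+2.$$
Thus $\gamma\nu\le h(d_{s,a}+2)$. By (4) and $2\sqrt{hd/n}\le d+h/n$,
$$|\widehat Q^\circ(s,a)-\mathcal BU(s,a)|\le d_{s,a}+\tau,\qquad \tau=\frac hn+4\sqrt{\frac hn}+\frac{3h}{\sqrt m}\le\frac{8\epsilon h}{256H}.$$

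At a state minimizing $\mathcal TU$, all $d_{s,a}$ vanish, so $\max_a\widehat Q^\circ\le\beta+\tau$. At any state, a maximizing action has $\mathcal BU(s,a)=\beta+d_{s,a}$, so $\max_a\widehat Q^\circ\ge\beta-\tau$. Since $|\beta-\min W|\le\|U-W\|_\infty$,
$$\Big|\min_s\max_a\widehat Q^\circ(s,a)-\min_sW(s)\Big|\le\frac{25\epsilon h}{256H}.$$
By (1) and $\gamma\sigma H\le H/h$, the output error is at most $\epsilon/5$. Off the event it is at most $H$. The mean squared error is therefore at most $\epsilon^2/25+\epsilon^2/2$.

**(ii)** Lemma A.3 and $x_0\ge1/(4h)$ give the first and third terms.

For the second term, give $Z$ the rows $p(x_0,Z)$. Plant with $g=1$, $E_\Gamma=Z$, $x=x_0$ and $\eta=22\epsilon/H$. Then $W=h$ on $G$, and $W$ has a common value $W_Z$ on $Z\cup X$. It satisfies
$$W_Z=\gamma[(x_0-\sigma)h+(1-x_0)W_Z],\qquad\text{so}\qquad W_Z\le h/4.$$
No nominal row enters $X$. Unplanting $i\in X$ therefore changes only $W(i)$, which falls by $\gamma\eta(h-W_Z)\ge3h\eta/8$. The minimum of $W$ falls by the same amount. By (1), $V^*(i)$ falls by at least $(H/h)\cdot3h\eta/8>8\epsilon$. Lemma A.2 gives $\Omega(|\mathcal S||\mathcal A|H^2/(h\epsilon^2))$.

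**(iii)** If $\sigma\le c_2/\ln|\mathcal S|$, apply Lemma A.4. Otherwise $h\le2/\sigma=O(\ln|\mathcal S|)$, and part (ii) gives
$$n=\Omega\Big(\frac{H^2}{h\epsilon^2}\Big)=\Omega\Big(\frac{H^2h}{\epsilon^2\ln^2|\mathcal S|}\Big).\qquad\blacksquare$$

## C $\chi^2$ Divergence Uncertainty Set

*Proof of Theorem 4.3.* Here $h=H$, $\kappa^2=1+\sigma$ and $Q^*=Q^\circ$. Lemma A.1 gives the sample size and bounds the mean squared error by $(25\epsilon/256)^2+\epsilon^2/2$. This proves (i).

For $\sigma\le1$ we have $x_0\ge\max\{\sigma/2,1/(4H)\}$. Hence $x_0h^2H^2=\Omega(H^3+\sigma H^4)$, and Lemmas A.3 and A.4 give (ii) and (iii). $\blacksquare$

## D KL Divergence Uncertainty Set

*Proof of Theorem 4.4.* Put
$$\theta=\frac1{4H},\qquad\pi=\frac1{\ln|X|},\qquad\zeta=\frac{113\epsilon}{\pi H^2}.$$
Condition (L) ensures $\pi\le1$ and $\zeta\le\theta/2$. Choose $x,\eta$ with $\omega(x)=\theta$ and $\omega(x-\eta)=\theta-\zeta$.

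Here $\omega<x$ solves $\mathrm{kl}(\omega,x)=1$, where $\mathrm{kl}$ is the Bernoulli KL divergence. For $1/(8H)\le\omega\le1/8$, the solution has $1-1/e\le x\le0.8$. Implicit differentiation gives
$$\frac{dx}{d\omega}=\frac{x(1-x)}{x-\omega}\ln\frac{x(1-\omega)}{\omega(1-x)}\le\ln(32H).$$
Hence $\eta\le\zeta\ln(32H)$.

Give $Z$ the rows $\mu_X$, and plant with $g=1$ and $E_\Gamma=Z$. The value on $G$ is $H$, and all states in $Z$ have a common value $z$. In a planted instance, (5) gives $z=\gamma^2[z+\theta(H-z)]$. Thus $z=z_0(\theta)$, where
$$z_0(t)=\frac{\gamma^2tH}{1-\gamma^2+\gamma^2t}.$$
Since $1.5/H\le1-\gamma^2\le2/H$, we have $z_0'\ge H^2/14$ on $[0,\theta]$.

Now unplant $i\in X$. By convexity, $(1-\pi)\mu_X+\pi\delta_i$ has KL divergence at most $\pi\ln|X|=1$ from $\mu_X$. The adversary may use it at $Z$, so
$$z\le\gamma^2[z+(\theta-\pi\zeta)(H-z)].$$
Thus $z\le z_0(\theta-\pi\zeta)$, a decrease of at least $\pi\zeta H^2/14>8\epsilon$. All transition probabilities are at most $3/|\mathcal S|$, and Lemma A.2 completes the proof. $\blacksquare$

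## E Proofs of Theorem 4.1 and the Lemmas

### Proof of Theorem 4.1

Write $p=p_{s,a}$ and $y(s')=(\alpha-U(s'))_+$. For $k\in\{1,2\}$ we have $\mathbb E_py^{2k-2}=M_\alpha^{k-1}$. Independent copies $y,y'$ differ by at most $h$, so
$$\operatorname{Var}_p(y^k)=\tfrac12\mathbb E(y^k-y'^k)^2\le\tfrac12k^2h^2\,\mathbb E(y^{2k-2}+y'^{2k-2})\le4h^2M_\alpha^{k-1}.$$
Hence $\nu\le4h^2$.

The expectation of (2) telescopes to $\phi_\alpha(U(s'))$, which proves unbiasedness. The ladder is valid and lies above its target, so
$$0\le\phi_\alpha(U_{\ell+1}(s'))-\phi_\alpha(U_\ell(s'))\le4b(n_\ell(s'))\,y(s')^{k-1}.$$
If $L_{s'}\ge1$, then $n_0(s')\ge\Lambda(h+mw(s'))$, and
$$\begin{aligned}\operatorname{Var}Y_{j,\alpha}(s')&\le\sum_{\ell<L_{s'}}2^{\ell+1}\cdot16\,b(n_\ell(s'))^2y(s')^{2k-2}\\&\le\frac{2^{11}\kappa^2Lh^2}{n_0(s')}\,y(s')^{2k-2}\le\frac{h^2\,y(s')^{2k-2}}{h+mw(s')}.\end{aligned}$$
If $L_{s'}=0$, the variance is zero.

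Let $\widehat p$ be the empirical distribution of batch $j$. Then $\mathbb E\widehat p(s')^2\le p(s')(w(s')+1/n)$. Levels at different states are independent. Conditioning on the batch gives
$$\begin{aligned}\operatorname{Var}\widehat M_{j,\alpha}&=\frac{\operatorname{Var}_p(y^k)}n+\sum_{s'}\mathbb E[\widehat p(s')^2]\operatorname{Var}Y_{j,\alpha}(s')\\&\le\Big(\frac\nu n+\frac{h^2}m+\frac hn\Big)M_\alpha^{k-1}=:R^2M_\alpha^{k-1}.\end{aligned}$$

By Chebyshev's inequality, each $\widehat M_{j,\alpha}$ is within $2RM_\alpha^{(k-1)/2}$ of $M_\alpha$ with probability at least $3/4$. The $K$ copies are independent. By Hoeffding's inequality, their median $\widehat M_\alpha$ obeys the same bound except with probability $e^{-K/8}$.

That bound implies $|(\widehat M_\alpha)_+^{1/k}-M_\alpha^{1/k}|\le2R$. For $k=1$ this is immediate. For $k=2$ and $M_\alpha>0$, use $|\sqrt{t_+}-\sqrt M|\le|t-M|/\sqrt M$. For $k=2$ and $M_\alpha=0$, the variance is zero.

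A union bound over $I$, together with the grid error $\kappa h/\sqrt m$, proves (4). The last claim follows from $\nu+h\le5h^2$ and $2\sqrt5+3<8$. $\blacksquare$

### Proof of Lemma A.1

Level $\ell$ of a state is computed with probability at most $K2^{1-\ell}$, and it costs $|\mathcal A|K2^\ell n_0(s)$ samples. Also $n_0(s)\le2\Lambda(h+mw(s))$. The expected total is therefore at most
$$4TK^2(L+1)\Lambda|\mathcal S||\mathcal A|(h+m\bar w)+K|\mathcal S||\mathcal A|n_{\rm out}.$$
Substituting the parameters gives the stated bound.

Let $U^t_\ell$ be the completed ladder after round $t$, with target $U^t$. It is determined by the previous ladder, the previous levels and the samples of round $t$. The levels drawn in round $t$ are independent of all these. Hence Theorem 4.1 applies, conditionally on the completed ladder, whenever that ladder is valid.

The zero ladder is valid. Suppose the ladder after round $t$ is valid and (4) holds for all backups of round $t+1$. Since $0\le\mathcal TU^t\le h$, induction on $\ell$ gives
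$$\mathcal TU^t(s)\le U^{t+1}_\ell(s)\le\mathcal TU^t(s)+2b(n_\ell(s)).\tag{8}$$
The new ladder is nonincreasing by construction, so (8) makes it valid.

There are at most $(T+1)(L+1)|\mathcal S||\mathcal A|$ backups, including the added ones. Summing over the first round that contains a failure, (4) holds for all of them with probability at least $1-\epsilon^2/(2H^2)$.

On this event, (8) at $\ell=L_s$ and the contraction property give
$$\|U^T-W\|_\infty\le he^{-T/h}+2h\,b(m)\le\frac{17\kappa h^2}{\sqrt m}\le\frac{17\epsilon h}{256H}.$$
Finally, (4) with $n=n_{\rm out}$ gives $\|\widehat Q^\circ-\mathcal BU^T\|_\infty\le8\epsilon/256$. Since $\mathcal B$ is nonexpansive and $h\le H$, the second bound follows. $\blacksquare$

### Proof of Lemma A.2

Let $M$ be the sample complexity, and choose the planted actions independently and uniformly. By averaging, there are a group $\Gamma$ and a choice of the other plants for which the expected number of samples taken in $\Gamma$, averaged over its own plant, is at most $3gM/|\mathcal S|$.

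Abort the algorithm if it requests more than $M_0=30gM/|\mathcal S|$ samples in $\Gamma$. Let $P_a$ be the law of the resulting run when $a$ is planted in $\Gamma$. Let $P_0$ be its law when $\Gamma$ is unplanted.

The planted value function does not depend on which actions are planted. Take a state $s_0$ at which unplanting $\Gamma$ changes it by more than $8\epsilon$. Let $\mathcal E$ be the event that the run is not aborted and $\max_a\widehat Q(s_0,a)$ is within $4\epsilon$ of the planted value. Markov's inequality gives
$$\frac1{|\mathcal A|}\sum_aP_a(\mathcal E)\ge1-\frac1{10}-\frac1{16},\qquad P_0(\mathcal E)\le\frac1{16}.$$
By the chain rule,
$$\sum_a\mathrm{KL}(P_0\|P_a)\le M_0\,\mathrm{kl}(x-\eta,x)\le\frac{M_0\eta^2}{x(1-x)}.$$
Pinsker's and Jensen's inequalities show that the left side is at least $2(0.775)^2|\mathcal A|\ge|\mathcal A|$. Rearranging proves the lemma. $\blacksquare$

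### Proof of Lemma A.3

First give $Z$ the rows $\mu_Z$, so that $V^*=0$ on $Z$ and $V^*=h$ on $G$. Plant with $g=1$, $E_\Gamma=Z$, $x=3/4$ and $\eta=33\epsilon/h$. By (5) and (6), unplanting $i$ lowers $V^*(i)$ by at least $\gamma h\eta/2>8\epsilon$. Lemma A.2 gives the term $h^2$.

Next give $Z$ the rows $p(x_0,Z)$. Plant with $g=B$, $E_\Gamma=\Gamma$, $x=x_0$ and $\eta=73\epsilon/(Hh)$. All zero-reward states then have value $v(\omega(x_0))$. After unplanting $\Gamma$, its value is at most $v(\omega(x_0-\eta))$, because the adversary may confine the process to $G\cup\Gamma$. By (6) and (7), the decrease is at least $Hh\eta/9>8\epsilon$. Lemma A.2 gives the second term.

All these instances belong to $\mathcal D(B)$. $\blacksquare$

### Proof of Lemma A.4

We use Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem that the best degree-$d$ approximation to $|\xi|$ on $[-1,1]$ has error of order $1/d$. Together they give an absolute $c_1>0$ with the following property. For every even $d\ge2$, there are symmetric distributions $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $d$ and
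$$\mathbb E_{\Pi_1}\xi_+-\mathbb E_{\Pi_0}\xi_+\ge c_1/d.$$

**The instances.** Take $d=2\lceil\log_2|\mathcal S|\rceil$ and $\eta=400d\epsilon/(c_1Hh)$. Under (L), $dh\eta$ is as small as we wish when $c_0$ is small. In particular, $\eta\le1/(16h)$.

Give $X$ the same rewards and rows as $G$. At $i\in Z$, action $1$ has row $p(x_0+\eta\xi_i,Z)$, and the other actions have row $p(x_0,Z)$. The $\xi_i$ are drawn independently, either all from $\Pi_0$ or all from $\Pi_1$.

**Their values.** Put $\omega_i=\omega(x_0+\eta(\xi_i)_+)$, and let $\theta$ be the average of the $\omega_i$. Then $\theta\in[1/(4h),1/(2h)]$. Write $v=v(\theta)$ and $D=D(\theta)$.

Let $V_0$ equal $v$ on $Z$ and $v+D$ elsewhere. By (5), one robust Bellman step maps $V_0$ to $V_1=V_0+z$, where $z$ vanishes off $Z$ and
$$z_i=\gamma D(\omega_i-\theta),\qquad\sum_{i\in Z}z_i=0,\qquad|z_i|\le2D\eta.$$
Every nominal row $p$ has $p^\top z=0$. Let $\varrho$ be the maximum of $|F(p,V_1)-F(p,V_0)|$ over these rows.

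For TV, every $q$ in the ball has $|q^\top z|\le2\sigma\|z\|_\infty$. Hence $\varrho\le4\sigma h\eta$.

For Chi-square divergence, the rows $\mu_G$ contribute nothing. For $p=p(x,Z)$, the minimizer for $V_0$ is uniform on $Z$, so $F(p,V_1)\le F(p,V_0)$. Conversely, Cauchy–Schwarz gives
$$F(p,V)\ge p^\top V-\sqrt{\sigma\operatorname{Var}_pV},$$
with equality at $V=V_0$. Moreover,
$$\operatorname{Var}_pV_0=x(1-x)D^2,\qquad\operatorname{Var}_pV_1\le\operatorname{Var}_pV_0+4(1-x)D^2\eta^2.$$
Therefore $\varrho\le\max_{x\in J}2D\eta^2\sqrt{\sigma(1-x)/x}\le2h\eta^2$.

The Bellman residual of $V_1$ is at most $\varrho$, so $\|V^*-V_1\|_\infty\le H\varrho$. Consequently, the average $\Phi$ of $V^*$ over $Z$ satisfies
$$|\Phi-v(\theta)|\le H\varrho.\tag{9}$$

**Separation.** Let $\bar\xi$ be the average of the $(\xi_i)_+$. By (6) and $x_0\ge1/(4h)$,
$$0\le\theta-\omega(x_0)-\omega'(x_0)\eta\bar\xi\le8h\eta^2.$$
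For large $|\mathcal S|$, Chebyshev's inequality puts $\bar\xi$ within $c_1/(4d)$ of its mean with probability at least $0.95$ under each prior. On these events, (6), (7) and (9) show that $\Phi$ under $\Pi_1$ exceeds $\Phi$ under $\Pi_0$ by at least
$$\frac29Hh\Big(\frac{c_1\eta}{4d}-8h\eta^2\Big)-2H\varrho\ \ge\ \frac{c_1Hh\eta}{36d}\ >\ 8\epsilon,$$
provided $c_0$ and $c_2$ are small enough.

An $\epsilon$-accurate algorithm estimates $\Phi$ within $4\epsilon$ with probability at least $15/16$. The laws of its data under the two priors must therefore have total variation distance at least $1-2(0.05+1/16)>3/4$.

**Indistinguishability.** Give the algorithm $n$ samples from every pair in advance. Only action $1$ at the states of $Z$ is informative, and only through the indicators of landing in $G$.

Fix $i\in Z$. Let $\psi_1,\dots,\psi_n$ be these indicators, standardized under $\mathrm{Bernoulli}(x_0)$, and put $t=\eta/\sqrt{x_0(1-x_0)}$. The likelihood ratio given $\xi_i$ is $\prod_j(1+t\xi_i\psi_j)$. Products of distinct $\psi_j$ are orthonormal. The two mixed likelihood ratios thus have squared $L^2$ distance
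$$\sum_{j>d}\binom njt^{2j}\big(\mathbb E_{\Pi_1}\xi^j-\mathbb E_{\Pi_0}\xi^j\big)^2\le4\sum_{j>d}\Big(\frac{ent^2}{j}\Big)^j.$$

If $nt^2\le d/(4e)$, the total variation distance for one state is at most $2^{-d}\le|\mathcal S|^{-2}$. States are independent, so the distance for all the data is at most $1/|\mathcal S|$, a contradiction. Hence
$$n>\frac{d\,x_0(1-x_0)}{4e\eta^2}=\Omega\Big(\frac{x_0h^2H^2}{\epsilon^2\ln|\mathcal S|}\Big).\qquad\blacksquare$$
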